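\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\auc}{\mathrm{AUC}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the ROC Cost of Metrics in Similarity Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cl\'emen\c{c}on and Vogel \cite{CV19} give a rate at which tree-based
similarity functions approach the optimal $\roc$ curve for deciding whether
two observations share a label. These functions are symmetric, but they are
not distances. We determine how far such a guarantee can be extended to
distances between $d$-dimensional embeddings. Assume that, on some ball, the
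input has a density bounded from below and the class posteriors are smooth,
with non-constant Gini impurity. We prove that every Euclidean or cosine
embedding, however irregular, then misses the optimal $\auc$ by at least
$c/d$, where $c>0$ depends on the distribution only. If the pairwise posterior
probability also has a square-integrable density, this order is exact and is
reached by binary codes of length $d$. Both conditions hold for two Gaussian
classes on the line with equal variances and distinct means. Under the same
conditions, when the norm on $\R^d$ may be chosen freely, the least possible
loss is $2^{-d}$ up to a factor polynomial in $d$. The lower bounds also hold
in $\sup$ norm, and so do the upper bounds when the pairwise posterior has a
bounded density and stays away from one.

\medskip\noindent
{\bf Keywords:} Embedding Dimension $\cdot$ Lower Bounds $\cdot$
Metric-Learning $\cdot$ $\roc$ Curve $\cdot$ Similarity Learning.
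\end{abstract}

\section{Introduction}
Verification and retrieval systems commonly map each observation to a vector
and declare a match when two vectors are close. The map may be linear, as in
LMNN \cite{WS09}, or computed by a neural network. The statistical theory of
\cite{VBC18} imposes no such form. It scores pairs by an arbitrary symmetric
function and evaluates this function by its $\roc$ curve, the best score being
the probability $\eta(x,x')$ that $x$ and $x'$ carry the same label. In this
framework, Cl\'emen\c{c}on and Vogel \cite{CV19} adapt the {\sc TreeRank}
algorithm of \cite{CV09} to pairs. They bound the $\sup$ norm distance between
the curve it produces from $n$ observations and the optimal one by
$\exp(-\lambda\sqrt{\log n})$. They also compare their trees experimentally
with LMNN and with the cosine similarity of a neural embedding in dimension
$128$, which performs best. This raises the question of whether their
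guarantee could be strengthened so that the function returned is a metric of
this kind.

We show that it cannot in any fixed dimension, and we compute how the
dimension must grow. Our assumption is local: on some ball where the input has
a density bounded from below, the class posteriors are smooth and the label
noise, measured by the Gini impurity, is not constant. Every measurable
embedding into the Euclidean space $\R^d$ then loses at least $c/d$ in $\auc$,
hence in $\sup$ norm. Under density conditions on $\eta(X,X')$, binary codes
of length $d$ reach this order, so that real coordinates improve on bits by a
constant factor at most (Theorem \ref{thm:euclid}). The slow rate comes from
Euclidean geometry. Under the same assumptions, the best norm on $\R^d$ loses
$2^{-d}$, up to a polynomial factor (Theorem \ref{thm:norm}). The assumption
on the noise cannot be dropped: with $K$ classes and constant impurity, a
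Euclidean embedding of dimension $K-1$ is exactly optimal.

That $1-\eta$ fails to vanish on the diagonal, and so is not a metric, was
observed by Mahamud and Hebert \cite{MH03}; see also \cite{Breuel07} on the
relation between $\eta$ and the class posteriors. This alone gives no bound on
the $\roc$ curve, which ignores null sets and is invariant under increasing
transforms of the score. Approximation upper bounds are obtained in
\cite{ZWZ24} for networks that imitate the inner product form of $\eta$ and
are not required to be distances. For finite graphs, inner products are known
to need far fewer dimensions than distances in some cases \cite{RRS89}.
Dimension lower bounds for preserving comparisons of distances appear in
\cite{BL05,CI23} and, with a constant fraction of errors allowed, in
\cite{ACL26}. These results concern finite instances whose size grows with the
dimension to be ruled out. Here the distribution is fixed, is arbitrary within
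a broad class, and may have two classes and a single input variable. We know
of no earlier determination of the dependence of the best $\roc$ curve on the
embedding dimension for such distributions. The order $1/d$ ultimately comes
from the bound on nearly orthogonal vectors of \cite{Welch74}, see also
\cite{Alon09}. The obstacle to applying it is that distances are related to
$\eta$ only through an unknown monotone link, which may depend on $d$ and have
jumps at every scale. Our main step shows that Euclidean geometry forces this
link to be close to a smooth function.

Section \ref{sec:background} fixes the framework. Section \ref{sec:main}
describes two embeddings and proves the upper and lower bounds, and section
\ref{sec:examples} applies them to examples. Three lemmas are proved in the
appendix.

\section{Background and Preliminaries}\label{sec:background}
We write $\|\cdot\|$ for the Euclidean norm, $\I\{\cdot\}$ for an indicator,
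and $F^{-1}(b)=\inf\{a: F(a)\geq b\}$ for the generalized inverse of a
nondecreasing function. All maps are measurable. The letters $c,C$ denote
positive constants that may change from line to line. They depend on the
distribution of the data, but never on the embedding, its dimension or the
norm.

\subsection{ROC Analysis of Similarity Functions}
Let $(X,Y)$ take values in $\X\times\{1,\ldots,K\}$, with $\X\subset\R^q$ and
$K\geq2$, and let $(X',Y')$ be an independent copy. Denote by $\mu$ the law of
$X$ and assume that $p_+=\p\{Y=Y'\}<1$. With
$\eta_k(x)=\p\{Y=k\mid X=x\}$ and $U=(\eta_1,\ldots,\eta_K)$, we have
\[
\eta(x,x')=\p\{Y=Y'\mid X=x,\,X'=x'\}=\langle U(x),U(x')\rangle .
\]
The \emph{Gini impurity} at $x$ is $1-\|U(x)\|^2$.

A similarity function is a symmetric map $s:\X^2\to\R$. For $\alpha\in(0,1)$,
let $\roc_s(\alpha)$ be the power, against $Y=Y'$, of the test of $Y\neq Y'$
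with size $\alpha$ that thresholds $s(X,X')$ and randomizes at ties. The area
under this curve is $\auc(s)$. By the Neyman--Pearson lemma, the curve
$\roc^*=\roc_\eta$ dominates all others. As in \cite{CV19}, the loss of $s$ is
measured by
\[
D_1(s)=\auc(\eta)-\auc(s)\quad\text{and}\quad
D_\infty(s)=\sup_{0<\alpha<1}\{\roc^*(\alpha)-\roc_s(\alpha)\}\geq D_1(s).
\]
Put $H=\eta(X,X')$ and $S=s(X,X')$, let $(H_1,S_1)$ and $(H_2,S_2)$ be
independent copies of $(H,S)$, and define
\[
\mathcal I_s=\E\big[(H_1-H_2)_+\,\I\{S_1\leq S_2\}\big],\qquad
\mathcal R_s(\theta)=\E\big[|H-\theta|\,\I\{(S-\theta)(H-\theta)\leq0\}\big].
\]
We use the following form of the standard excess risk formulas of bipartite
ranking, \textit{cf.} \cite{CLV08,CV09}.

\begin{lemma}\label{lem:roc}
We have $2\,\mathcal I_s\leq D_1(s)\leq \mathcal I_s/(p_+(1-p_+))$. If
$H\leq\eta_{\max}<1$ almost surely, then
\[
D_\infty(s)\leq\frac{1}{p_+(1-\eta_{\max})}
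\sup_{0\leq\theta\leq\eta_{\max}}\mathcal R_s(\theta).
\]
\end{lemma}

\subsection{Trees and Embeddings}\label{subsec:models}
\noindent{\bf Similarity trees.} A similarity tree splits $\X^2$ recursively
with symmetric sets from a class $\mathcal A$ and scores its leaves in
decreasing order from left to right. The rate in Theorem 1 of \cite{CV19} is
stated under the following conditions: $\X$ is bounded, $\roc^*$ is twice
differentiable with bounded slope, and $\mathcal A$ is an intersection stable
{\sc VC} class containing the superlevel sets of $\eta$. We use that theorem
only as a point of comparison.

\smallskip
\noindent{\bf Embeddings.} A map $e:\X\to\R^d$ and a norm $N$ on $\R^d$ define
the similarity function $s_{e,N}(x,x')=-N(e(x)-e(x'))$. For
$p\in\{1,\infty\}$, set
\[
\mathcal E_p(d)=\inf_{e}D_p(s_{e,\|\cdot\|}),\qquad
\mathcal N_p(d)=\inf_{e,\,N}D_p(s_{e,N}).
\]
The infima run over all measurable maps, so they bound the loss of any
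learning method of this form, whatever the sample size. The Euclidean case
covers Mahalanobis distances of rank $d$ and, after normalization, cosine
similarities of nonzero vectors in $\R^d$. It also covers Hamming distances on
$d$ bits with nonnegative weights. Observe that
\begin{equation}\label{eq:polar}
\|U(x)-U(x')\|^2=\|U(x)\|^2+\|U(x')\|^2-2\eta(x,x').
\end{equation}
Since $U$ takes its values in a hyperplane of $\R^K$, we have
$\mathcal E_\infty(K-1)=0$ whenever the impurity is constant.

\section{The Cost of a Metric}\label{sec:main}
\subsection{Two Embeddings}\label{subsec:constructions}
Assume in this subsection that $\mu$ has no atom. Any measurable set can then
be cut into finitely many pieces with prescribed proportions of its mass.

\smallskip
\noindent{\bf Binary codes.} The first embedding is a deterministic version of
random binary hashing, \textit{cf.} \cite{Charikar02}. Let $K'$ be the least
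power of two with $K'\geq K$, and let $d$ be a multiple of $K'$. Keep $K$
columns of a Hadamard matrix of order $K'$ and repeat each row $d/K'$ times.
This gives $w_1,\ldots,w_d\in\{-1,1\}^K$ such that $d^{-1}\sum_jw_jw_j^\top$
is the identity.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\small
\begin{center}{\sc Binary Coding of the Posterior}\end{center}
\begin{enumerate}
\item ({\sc Quantization.}) Choose a map $\widetilde U$ with finitely many
values, all in the probability simplex, such that
$\|\widetilde U-U\|\leq1/(2d)$. Call its level sets \emph{cells}.
\item ({\sc Splitting.}) Cut each cell $\{\widetilde U=u\}$ into pieces
indexed by $b\in\{-1,1\}^d$, piece $b$ receiving the proportion
$\prod_{j}(1+b_j\langle w_j,u\rangle)/2$ of its mass.
\item ({\sc Output.}) Let $e(x)$ be the index of the piece containing $x$.
\end{enumerate}
\end{minipage}}
\end{center}
The score $S=\langle e(X),e(X')\rangle/d$ is a decreasing function of
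$\|e(X)-e(X')\|$. Given the cells of $X$ and $X'$, it is an average of $d$
independent signs. Its conditional mean is
$\widetilde H=\langle\widetilde U(X),\widetilde U(X')\rangle$, and
$|\widetilde H-H|\leq1/d$.

\smallskip
\noindent{\bf A non-Euclidean norm.} Inner product search is commonly reduced
to distance search by padding vectors so as to cancel the squared norms in
\eqref{eq:polar}, see \cite{NS15,APRS16}. Padding in $\ell_\infty$ allows an
exact cancellation for all but an exponentially small fraction of the pairs.
Let $m=d-K-1\geq1$ and choose $b:\X\to\{-1,1\}^m$ such that $b(X)$ is uniform.
On $\R^{K+1}\times\R^m$, set $N(u,u')^2=\|u\|^2+\|u'\|_\infty^2$, and define
\[
e(x)=\big((U(x),\nu(x)),\;\nu(x)b(x)\big),\qquad
\nu(x)=\sqrt{(1-\|U(x)\|^2)/2}.
\]
If $b(x)\neq b(x')$, then
$\|\nu(x)b(x)-\nu(x')b(x')\|_\infty=\nu(x)+\nu(x')$, and therefore
\begin{equation}\label{eq:exact}
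N(e(x)-e(x'))^2=\|U(x)-U(x')\|^2+2\nu(x)^2+2\nu(x')^2=2-2\eta(x,x').
\end{equation}

\subsection{Euclidean Embeddings - Rate Bound Analysis}
Three assumptions are used, the first for lower bounds and the other two for
upper bounds:
\begin{itemize}
\item[(A)] there is an open ball of $\R^q$, contained in $\X$, on which $\mu$
dominates a positive multiple of Lebesgue measure, $U$ is of class
$C^\infty$, and $\|U\|$ is not constant;
\item[(B)] $\eta(X,X')$ has a square-integrable density;
\item[(C)] $\eta(X,X')$ has a bounded density and is almost surely at most
some $\eta_{\max}<1$.
\end{itemize}

\begin{theorem}\label{thm:euclid}
Under {\rm(A)}, there is $c>0$ such that, for all $d\geq1$,
\[
\mathcal E_\infty(d)\geq\mathcal E_1(d)\geq c/d .
\]
Conversely, $\mathcal E_1(d)\leq C/d$ under {\rm(B)}, and
$\mathcal E_\infty(d)\leq C/d$ under {\rm(C)}. These upper bounds are achieved
by embeddings into $\{-1,1\}^d$.
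\end{theorem}

\begin{proof}
{\bf Upper bounds.} As $H$ has a density $f$, the measure $\mu$ has no atom.
By adding constant bits and enlarging $C$, we may assume that $K'$ divides
$d$, and use the binary code above. The function $g(z)=|z|e^{-dz^2/4}$ is
$1$-Lipschitz and has integral $4/d$. For fixed $S$, the integrand of
$\mathcal R_s(\theta)$ is $1$-Lipschitz in $H$. Replace $H$ by $\widetilde H$,
apply Hoeffding's inequality given the cells, and return to $H$:
\[
\mathcal R_s(\theta)\leq\frac1d+\E g(\widetilde H-\theta)
\leq\frac2d+\E g(H-\theta)\leq\frac{2+4\|f\|_\infty}{d}.
\]
The density of $H_1-H_2$ is at most $\|f\|_2^2$. Applied to $S_1-S_2$, the
same argument thus gives
$\mathcal I_s\leq4/d+\E g(H_1-H_2)\leq(4+4\|f\|_2^2)/d$. Both upper bounds now
follow from Lemma \ref{lem:roc}.

\smallskip
\noindent{\bf Lower bound, step 1: a monotone link.} By (A), the ball contains
a point $x_0$ where
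$\zeta=\nabla_x\eta(x_0,x_0)=\frac12\nabla\|U\|^2(x_0)$ is nonzero. Let $O$ be
an orthogonal matrix with first column $-\zeta/\|\zeta\|$. Write $z=(a,y)$ for
the points of $Q=[-8,8]\times[-1,1]^{q-1}$, the variable $y$ being absent if
$q=1$, and put
\[
x(z)=x_0+\kappa Oz,\qquad
t(z,z')=\frac{\eta(x_0,x_0)-\eta(x(z),x(z'))}{\kappa\|\zeta\|}.
\]
Then $t(0,0)=0$, and $t$ tends to $a+a'$ in $C^1(Q^2)$ as $\kappa\to0$. Fix
$\kappa>0$ so small that $x(Q)$ lies in the ball and, on $Q^2$,
\begin{equation}\label{eq:t}
|t-a-a'|\leq\tfrac12,\qquad
\partial_at,\ \partial_{a'}t\in[\tfrac12,\tfrac32],\qquad \|\nabla t\|\leq2 .
\end{equation}
Let $Z,Z'$ be independent and uniform on $Q$, and let $\tau=t(Z,Z')$. Given
$(y,z')$, the density of $\tau$ is at most $1/8$, and it is at least $1/24$ on
$[a'-7.5,\,a'+7.5]$. Hence the density of $\tau$ is at most $1/8$ on $\R$ and
at least $c$ on $[-11,11]$. Set $\Omega_r=\{z\in Q:|a|\leq r\}$.

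The next lemma holds for every norm. It says that the squared distances of a
good embedding are nearly a monotone function of $t$, and that on $\Omega_1$
most of them are of the same order.

\begin{lemma}\label{lem:link}
Under {\rm(A)}, there is a constant $\varepsilon_0>0$ with the following
property. Suppose that $D_1(s_{e,N})\leq\varepsilon^2$, where
$0<\varepsilon\leq\varepsilon_0$. Then there exist a map $v$ from $\Omega_1$
to the unit ball of $(\R^d,N)$, a nondecreasing function $T:\R\to[1,4]$ and,
on an extension of the probability space, a random variable $\widehat\tau$
with the same law as $\tau$, such that $\psi(z,z')=N(v(z)-v(z'))^2$ satisfies
\begin{equation}\label{eq:link}
\E\big[(\widehat\tau-\tau)^2\,\I\{Z,Z'\in\Omega_1\}\big]
+\p\big\{Z,Z'\in\Omega_1,\ \psi(Z,Z')\neq T(\widehat\tau)\big\}
\leq C\varepsilon^2 .
\end{equation}
\end{lemma}

Take $N=\|\cdot\|$ from now on, and let $\varepsilon,v,T,\psi$ be as in the
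lemma. It suffices to prove that $\varepsilon^2\geq c/d$, possibly after
decreasing $\varepsilon_0$, since this gives
$\mathcal E_1(d)\geq\min(\varepsilon_0^2,c/d)$.

\smallskip
\noindent{\bf Step 2: the link is nearly smooth.} Define, with respect to
Lebesgue measure,
\[
\sigma(r)=\|\psi-T\circ t\|_{L^2(\Omega_r^2)} .
\]
If $T$ had a bounded Lipschitz constant, \eqref{eq:link} would give
$\sigma(r)\leq C\varepsilon$. The following lemma goes the other way, and
controls the irregularity of $T$ by $\sigma$.

\begin{lemma}\label{lem:smooth}
Let $v$ map $\Omega_1$ to a Euclidean unit ball and let $T:\R\to[1,4]$ be
nondecreasing. Let $\frac12\leq r<R\leq1$, $\gamma=(R-r)/2$ and $A=2q+2$. For
$\theta\in t(\Omega_r^2)$, put $J=[\theta-\gamma/4,\,\theta+\gamma/4]$.
\begin{enumerate}
\item[(i)] There is a function $L$ with $\|L\|_{C^q(J)}\leq C\gamma^{-A}$ and
$\|T-L\|_{L^2(J)}\leq C\gamma^{-A}\sigma(R)$.
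\item[(ii)] For every $\lambda\geq1$, there is a function $L_\lambda$ on $J$
with Lipschitz constant at most $C\gamma^{-A}\lambda^2$ and
$\|T-L_\lambda\|_{L^2(J)}\leq C\gamma^{-A}\sigma(R)/\lambda$.
\end{enumerate}
The constant $C$ depends on $t$ and $q$ only.
\end{lemma}

Cover $t(\Omega_r^2)$ by at most $C/\gamma$ intervals of radius $\gamma/8$
centered in this set. On $\{Z,Z'\in\Omega_r\}$, outside an event of
probability at most $C\varepsilon^2/\gamma^2$, we have
$\psi(Z,Z')=T(\widehat\tau)$ and $|\widehat\tau-\tau|\leq\gamma/8$. In that
case $\tau$ and $\widehat\tau$ both belong to one of the corresponding
intervals $J$, and
\[
|\psi(Z,Z')-T(\tau)|\leq C\gamma^{-A}\lambda^2|\widehat\tau-\tau|
+|\rho_J(\tau)|+|\rho_J(\widehat\tau)|,
\]
where $\rho_J$ equals $T-L_\lambda$ on $J$ and zero elsewhere. Both $\tau$ and
$\widehat\tau$ have density at most $1/8$, and $|\psi-T\circ t|\leq4$
everywhere. Taking $L^2$ norms and summing over the intervals, we obtain
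\begin{equation}\label{eq:rec}
\sigma(r)\leq C\gamma^{-A-1}\big(\lambda^2\varepsilon+\sigma(R)/\lambda\big)
\qquad\text{for all }\lambda\geq1 .
\end{equation}
We absorb the last term by an iteration familiar from elliptic regularity
\cite{Giaquinta83}. Let $r_i=1-2^{-i-2}$ for $i\geq0$, and $B=2^{A+1}$. For
$(r,R)=(r_i,r_{i+1})$, the prefactor in \eqref{eq:rec} is at most $C_1B^i$,
with $C_1\geq1$. The choice $\lambda=2C_1B^{i+3}$ gives
\[
B^{-3i}\sigma(r_i)\leq C\varepsilon+\tfrac12B^{-3(i+1)}\sigma(r_{i+1}).
\]
Since $\sigma$ is bounded, it follows that $\sigma(3/4)\leq C\varepsilon$.

Now apply Lemma \ref{lem:smooth}(i) with $r=1/2$, $R=3/4$ and $\theta=0$, so
that $J=[-1/32,1/32]$. The function $L$ is $C$-Lipschitz and is within
$C\varepsilon$ of $T\geq1$ in $L^2(J)$. Hence $L\geq1/2$ on $J$ if
$\varepsilon_0$ is small enough. Let $\mathcal B\subset\R^q$ be the ball of
radius $1/100$ around the origin. By \eqref{eq:t}, $t(\mathcal B^2)\subset J$,
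and $\phi=L\circ t$ satisfies
\begin{equation}\label{eq:phi}
\|\phi\|_{C^q(\mathcal B^2)}\leq C,\qquad \phi\geq\tfrac12,\qquad
\|\psi-\phi\|_{L^2(\mathcal B^2)}\leq C\varepsilon .
\end{equation}

\smallskip
\noindent{\bf Step 3: nearly orthogonal vectors.} The function $\psi$ vanishes
on the diagonal, whereas $\phi$ does not. We use finite differences to exploit
this discrepancy. Let $h=\varepsilon^{1/q}$. Draw independently $Z_0$ uniform
on $\frac12\mathcal B$ and $\Delta$ uniform on the unit ball of $\R^q$. For
small $\varepsilon_0$, the points $Z_i=Z_0+ih\Delta$, $0\leq i\leq q$, lie in
$\mathcal B$. Put
\[
\xi=\sum_{i=0}^qc_i\,v(Z_i),\qquad c_i=(-1)^i\binom qi .
\]
Let $\xi'$ be built from an independent copy $(Z_i')$ of $(Z_i)$. As
$\sum_ic_i=0$,
\begin{equation}\label{eq:xi}
\|\xi\|^2=-\frac12\sum_{i\neq l}c_ic_l\,\psi(Z_i,Z_l),\qquad
\langle\xi,\xi'\rangle=-\frac12\sum_{i,l}c_ic_l\,\psi(Z_i,Z'_l).
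\end{equation}
For $i\neq l$, the density of $(Z_i,Z_l)$ is at most
$Ch^{-q}=C/\varepsilon$. By \eqref{eq:phi} and the Cauchy--Schwarz inequality,
$\E|(\psi-\phi)(Z_i,Z_l)|\leq C\sqrt\varepsilon$. Moreover
$|\phi(Z_i,Z_l)-\phi(Z_0,Z_0)|\leq Ch$ and
$-\sum_{i\neq l}c_ic_l=\sum_ic_i^2\geq2$. For small $\varepsilon_0$, we deduce
\[
\E\|\xi\|^2\geq\tfrac12-C(h+\sqrt\varepsilon)\geq\tfrac14 .
\]
On the other hand, each pair $(Z_i,Z_l')$ has density at most $C$. Replacing
$\psi$ by $\phi$ in the second sum of \eqref{eq:xi} thus changes it by at most
$C\varepsilon$ in $L^2$. For each $l$, the sum $\sum_ic_i\phi(Z_i,Z_l')$ is a
finite difference of order $q$, so it is at most $Ch^q=C\varepsilon$ in
absolute value. Hence $\E\langle\xi,\xi'\rangle^2\leq C\varepsilon^2$. With
the $d\times d$ matrix $\Sigma=\E\,\xi\xi^\top$, we conclude as in
\cite{Welch74} that
\[
C\varepsilon^2\geq\E\langle\xi,\xi'\rangle^2=\operatorname{tr}(\Sigma^2)
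\geq\frac{(\operatorname{tr}\Sigma)^2}{d}\geq\frac1{16d}.\qedhere
\]
\end{proof}

The theorem yields a dichotomy for smooth problems. Suppose that $\X$ is open
and connected, that $\mu$ has a positive continuous density and that $U$ is of
class $C^\infty$. Either the impurity is constant and dimension $K-1$ gives
the optimal curve, or (A) holds and the loss is at least $c/d$ in every
dimension. By contrast, the unnormalized inner product of the vectors $U(x)$
is always optimal, in dimension $K$.

\subsection{Arbitrary Norms}
When the norm can be chosen, the loss is exponentially small, and the base of
the exponential can be identified.

\begin{theorem}\label{thm:norm}
Under {\rm(A)}, there is $c>0$ such that, for all $d\geq1$,
\[
\mathcal N_\infty(d)\geq\mathcal N_1(d)\geq c\,d^{-2q-2}\,2^{-d}.
\]
Conversely, if $\mu$ has no atom, then $\mathcal N_1(d)\leq C2^{-d}$. If in
addition $\eta(X,X')\leq\eta_{\max}<1$ almost surely, then
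$\mathcal N_\infty(d)\leq C2^{-d}$.
\end{theorem}

\begin{proof}
For the upper bounds, we may assume $d\geq K+2$. Use the second embedding of
subsection \ref{subsec:constructions}, with the equivalent score
$S=1-N(e(X)-e(X'))^2/2$. By \eqref{eq:exact}, $\p\{S\neq H\}\leq2^{-m}$. Thus
$\mathcal I_s\leq2^{1-m}$ and $\mathcal R_s(\theta)\leq2^{-m}$ for
$\theta\in[0,1]$, and Lemma \ref{lem:roc} applies.

For the lower bound, we first recall a volume argument, see \cite{FLM91}.
Suppose that $M$ points of $(\R^d,N)$ have mutual distances in
$[\delta,\rho\delta]$, with $\delta>0$. Let $E$ be the union of the open balls
of radius $\delta/2$ around them. These balls are disjoint, and $E-E$ lies in
the ball of radius $(1+\rho)\delta$. The Brunn--Minkowski inequality
$\operatorname{vol}(E-E)\geq2^d\operatorname{vol}(E)$ gives
$M\leq(1+\rho)^d$. For $\rho=1+3/(2d)$, this is less than $3\cdot2^d$.

Now let $D_1(s_{e,N})\leq\varepsilon^2$ with $0<\varepsilon\leq\varepsilon_0$,
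and apply Lemma \ref{lem:link}. Among $d$ intervals of length $1/d$ covering
$[-1/2,1/2]$, there is one, say $[\theta_-,\theta_+]$, such that
$T(\theta_+)-T(\theta_-)\leq3/d$. Set $\delta=\sqrt{T(\theta_-)}\geq1$, so
that $\sqrt{T(\theta_+)}\leq\rho\delta$. The function
$a\mapsto t((a,0),(a,0))$ vanishes at zero and has derivative at least one. It
therefore equals $(\theta_-+\theta_+)/2$ at some $a_1\in[-1/2,1/2]$. Let
$\mathcal B_1\subset\Omega_1$ be the ball of radius $1/(12d)$ around
$(a_1,0)$. On $\mathcal B_1^2$, the function $t$ stays within $1/(4d)$ of this
midpoint.

Call a pair $(z,z')$ \emph{bad} if $N(v(z)-v(z'))\notin[\delta,\rho\delta]$.
By \eqref{eq:link} and Markov's inequality, two independent uniform points of
$\mathcal B_1$ form a bad pair with probability
$\beta\leq Cd^{2q+2}\varepsilon^2$. Draw $M=6\cdot2^d$ such points and delete
one point from each bad pair. By the volume argument, fewer than $M/2$ points
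remain, so there are always at least $M/2$ bad pairs. Taking expectations
gives $\beta M^2/2\geq M/2$. Hence $\varepsilon^2\geq c\,d^{-2q-2}2^{-d}$.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}
\noindent{\bf A problem covered by the theory of similarity trees.} Let $K=2$,
let $X$ be uniform on $[0,1]$ and let $\eta_1(x)=(5+x)/8$. Then
\[
\eta(x,x')=\frac12+\frac{(1+x)(1+x')}{32}\leq\frac58 .
\]
The product $(1+X)(1+X')$ has density $\min\{\log w,\log(4/w)\}$ on $[1,4]$,
so (A), (B) and (C) hold. The slope of $\roc^*$ at $\alpha$ is proportional to
$Q_\alpha/(1-Q_\alpha)$, where $Q_\alpha$ is the $(1-\alpha)$-quantile of $H$
given $Y\neq Y'$. This slope is bounded and differentiable on $(0,1)$. The
sets $\{\eta\in I\}$, with $I$ an interval, form an intersection stable class
of {\sc VC} dimension two. All the conditions recalled in subsection
\ref{subsec:models} are therefore met.

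By Theorems \ref{thm:euclid} and \ref{thm:norm}, the smallest dimension in
which the accuracy $D_\infty\leq\exp(-\lambda\sqrt{\log n})$ of \cite{CV19} is
attainable is of order $\exp(\lambda\sqrt{\log n})$ for Euclidean embeddings.
For the best norm, it is $(1+o(1))\lambda\sqrt{\log n}/\log2$ as $n\to\infty$.
One can also compare dimension with depth. Rounding $\eta$ to $2^D$ equally
spaced values gives a similarity tree of depth at most $D$, with splits in the
class above. It satisfies $|S-H|\leq2^{-D}$, hence
$\mathcal R_s(\theta)\leq C4^{-D}$ and $D_\infty\leq C4^{-D}$. A Euclidean or
cosine embedding needs dimension at least $c\,4^D$ to match it.

\smallskip
\noindent{\bf Gaussian classes.} Take $K\geq2$ Gaussian classes with positive
priors, a common nonsingular covariance and affinely independent means. The
vector of log-odds $(\log(\eta_k/\eta_K))_{k<K}$ is an affine map onto
$\R^{K-1}$. Thus $U$ is smooth and takes every value in the open simplex,
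which gives (A). The log-odds follow a mixture of nondegenerate Gaussian laws,
while the Jacobian $\prod_k\eta_k$ of the map from log-odds to $U$ decays at
most exponentially. Consequently $W=U(X)-(1/K,\ldots,1/K)$ has a bounded
density, with bounded support, in a space of dimension $K-1$. Given $W'$, the
density of $H=1/K+\langle W,W'\rangle$ is at most $C/\|W'\|$, so its $L^2$
norm is at most $C\|W'\|^{-1/2}$. This has finite expectation, and (B) follows
from Minkowski's inequality. For these distributions, the least $\auc$ loss of
a Euclidean embedding, linear or not, is therefore of exact order $1/d$.

\section{Conclusion}
Requiring a similarity function to be a distance creates a bias that no amount
of data removes. For smooth problems with non-constant impurity, and under the
stated density conditions, this bias is of exact order $1/d$ for Euclidean
embeddings, and is $2^{-d}$ up to a polynomial factor for the best norm. A
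consistency guarantee like that of \cite{CV19} can thus hold for embeddings
only if their dimension grows with the sample size. Our constants depend on
the distribution and may be small when labels are nearly deterministic. The
upper bounds are approximation results, which use the true distribution. We
leave open the sample size needed to attain them, as well as the polynomial
factor in Theorem \ref{thm:norm}.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:roc}}
The $\auc$ is the probability that a positive pair outscores an independent
negative pair, ties counting one half. By symmetrization,
\[
\auc(s)=\frac12+\frac{\E[H_1(1-H_2)\operatorname{sgn}(S_1-S_2)]}{2p_+(1-p_+)}
=\frac12+\frac{\E[(H_1-H_2)_+\operatorname{sgn}(S_1-S_2)]}{2p_+(1-p_+)}.
\]
Thus $2p_+(1-p_+)D_1(s)=\E[(H_1-H_2)_+(1-\operatorname{sgn}(S_1-S_2))]$. This
lies between $\mathcal I_s$ and $2\mathcal I_s$, which proves the first claim.

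Fix $\alpha$, and let $\varphi$ and $\varphi^*$ be the tests of size $\alpha$
defining $\roc_s(\alpha)$ and $\roc^*(\alpha)$. For some $\theta_0$, we have
$\I\{S>\theta_0\}\leq\varphi\leq\I\{S\geq\theta_0\}$. Let $\theta$ be the
point of $[0,\eta_{\max}]$ nearest to $\theta_0$. If $H$ and $S$ both exceed
$\theta$, then $\theta<\eta_{\max}$, so $\theta_0\leq\theta$ and $\varphi=1$.
Likewise $\varphi=0$ if both are below $\theta$. In either case
$(H-\theta)(\varphi^*-\varphi)\leq0$. Since
$\E[(1-H)(\varphi^*-\varphi)]=0$, we get
\[
(1-\theta)\,p_+\big(\roc^*(\alpha)-\roc_s(\alpha)\big)
=\E[(H-\theta)(\varphi^*-\varphi)]\leq\mathcal R_s(\theta),
\]
which proves the second claim. \qed

\subsection{Proof of Lemma \ref{lem:link}}
\noindent{\bf Matching ranks.} Put $v_0(z)=e(x(z))$ and
$P=N(v_0(Z)-v_0(Z'))^2$. Subscripts $1$ and $2$ denote independent copies. The
law of $x(Z)$ is at most $C\mu$, and $t$ is a decreasing affine function of
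$\eta$. Lemma \ref{lem:roc} therefore gives
\begin{equation}\label{eq:disc}
\E\big[(\tau_1-\tau_2)_+\,\I\{P_1\leq P_2\}\big]\leq C\varepsilon^2 .
\end{equation}
Let $F$ and $G$ be the distribution functions of $\tau$ and $P$. The variable
$W=F(\tau)$ is uniform on $(0,1)$. By randomizing at the atoms of $P$, we
obtain a uniform variable $V$ such that $P=G^{-1}(V)$ almost surely. Set
\[
m_-=\E[(W_1-W_2)_+\I\{V_1<V_2\}],\qquad m_+=\E[(W_1-W_2)_+\I\{V_1>V_2\}].
\]
Then $m_++m_-=1/6$ and $m_+-m_-=\E[(W_1-W_2)\I\{V_1>V_2\}]=2\E[WV]-1/2$. As
$F$ is Lipschitz and $V_1<V_2$ implies $P_1\leq P_2$, \eqref{eq:disc} yields
\[
\E(W-V)^2=2/3-2\E[WV]=2m_-\leq C\varepsilon^2 .
\]
Define $\widehat\tau=F^{-1}(V)$ and $T_0=G^{-1}\circ F$, with values in
$[0,\infty]$ and the convention $G^{-1}(0)=0$. Then $\widehat\tau$ has the law
of $\tau$, and $P=T_0(\widehat\tau)$. The density of $\tau$ is bounded from
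below on $[-11,11]$, and $|\widehat\tau-\tau|\leq33$. Hence
$|\widehat\tau-\tau|\leq C|V-W|$ when $|\tau|\leq10$, and
\begin{equation}\label{eq:hat}
\E\big[(\widehat\tau-\tau)^2\,\I\{|\tau|\leq10\}\big]\leq C\varepsilon^2 .
\end{equation}

\noindent{\bf Normalization.} Let $\Omega_*=\{z\in Q:a\leq-7\}$. By
\eqref{eq:t}, we have $|t|\leq2.5$ on $\Omega_1^2$ and $t\in[-9.5,-5.5]$ on
$\Omega_1\times\Omega_*$. Put $\ell=\sqrt{T_0(-4)}$, which is finite because
$F(-4)<1$. By \eqref{eq:hat}, outside an event of probability at most
$C\varepsilon^2$,
\[
P\geq\ell^2\ \text{ if }(Z,Z')\in\Omega_1^2,\qquad
P\leq\ell^2\ \text{ if }(Z,Z')\in\Omega_1\times\Omega_* .
\]
By Fubini's theorem, there is $z_*\in\Omega_*$ such that
$N(v_0(z)-v_0(z_*))\leq\ell$ for all $z\in\Omega_1$ outside a set $E$ of
measure at most $C\varepsilon^2$.

If $\ell=0$, then $P=0$ on $(\Omega_1\setminus E)^2$. Taking the first pair in
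this set and the second in $\Omega_1\times\Omega_*$ then bounds the left side
of \eqref{eq:disc} from below by a positive constant. This is impossible for
small $\varepsilon_0$, so $\ell>0$. Set $v=(v_0-v_0(z_*))/\ell$ on
$\Omega_1\setminus E$, $v=0$ on $E$, and $T=\min\{4,\max\{1,T_0/\ell^2\}\}$.
On $\{Z,Z'\in\Omega_1\}$, outside an event of probability at most
$C\varepsilon^2$, both points avoid $E$ and $\ell^2\leq P\leq4\ell^2$, the
upper bound coming from the triangle inequality. In that case
$\psi(Z,Z')=P/\ell^2=T(\widehat\tau)$. Together with \eqref{eq:hat}, this
proves \eqref{eq:link}. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}
The idea is that a function of $t$ can only oscillate in $a$ and $a'$ with
frequencies of the same sign. A Gram kernel has at least as much energy at
frequencies of opposite signs. If the two are close, both must have little
energy at high frequencies.

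Write $\sigma=\sigma(R)$. Choose a smooth function $\chi:\R\to[0,1]$,
supported in $[-R,R]$, equal to one on $[-r-\gamma,r+\gamma]$, with
$|\chi^{(j)}|\leq C\gamma^{-j}$ for $j\leq q+2$. Set
\[
\Psi=\chi(a)\chi(a')\,\psi(z,z'),\qquad
\Theta=\chi(a)\chi(a')\,T(t(z,z')).
\]
We regard these as $2\pi$-periodic functions of $a$ and $a'$, and expand them
in the basis $e^{i(na+ma')}$, with coefficients depending on $(y,y')$. For
$\mathcal S\subset\mathbb Z^2$, let $\|\cdot\|_{\mathcal S}$ be the $L^2$
norm, in all variables, of the part with frequencies in $\mathcal S$. Thus
$\|\Psi-\Theta\|_{\mathcal S}\leq\sigma$. For real $M>0$, put
$\beta(M)=\gamma^{-q-2}M^{-q-1}$ and
\[
\Gamma(M)=\{n>M,\ m\leq n/6\},\qquad
\mathcal S_\pm(M)=\{n>M,\ \pm m>M\}.
\]

\noindent{\bf Frequencies in $\Gamma(M)$.} Fix $(y,y')$. The vector field
$\mathcal V=(\partial_{a'}t)\,\partial_a-(\partial_at)\,\partial_{a'}$ is
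divergence free and $\mathcal Vt=0$. Hence
$\iint T(t)\,\mathcal Vu\,da\,da'=0$ for every smooth $u$ supported in
$[-1,1]^2$. This is clear for smooth $T$, and extends to bounded $T$ by
approximation since $\partial_at\geq1/2$. For $(n,m)\in\Gamma(M)$ and
$\omega=na+ma'$, \eqref{eq:t} gives
$\mathcal V\omega=n\,\partial_{a'}t-m\,\partial_at\geq(n+|m|)/5$. It follows
that
\[
\iint T(t)\,u\,e^{-i\omega}\,da\,da'
=\iint T(t)\,\mathcal V\Big(\frac{u}{i\mathcal V\omega}\Big)
e^{-i\omega}\,da\,da' .
\]
Apply this identity $q+2$ times, starting from $u=\chi(a)\chi(a')$. The
derivatives of $\mathcal V\omega/(n+|m|)$ up to that order are bounded
uniformly in $n,m,y,y'$. The coefficient of $\Theta$ at $(n,m)$ is therefore
at most $C\gamma^{-q-2}(n+|m|)^{-q-2}$ in modulus. Summing the squares gives
\begin{equation}\label{eq:cone}
\|\Theta\|_{\Gamma(M)}\leq C\beta(M).
\end{equation}

\noindent{\bf The other high frequencies.} Write $\Psi=\Psi_1-2\Psi_0$, where
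\[
\Psi_0=\chi(a)\chi(a')\langle v(z),v(z')\rangle,\qquad
\Psi_1=\chi(a)\chi(a')\big(\|v(z)\|^2+\|v(z')\|^2\big).
\]
Each term of $\Psi_1$ depends on one of $a,a'$ through $\chi$ alone, and
$\|v\|\leq1$. The decay of the Fourier coefficients of $\chi$ thus gives
$\|\Psi_1\|_{\mathcal S_\pm(M)}\leq C\beta(M)$.

Let $v_M(z)\in\mathbb C^d$ be the part of $\chi(a)v(z)$ with frequencies $n>M$
in $a$. Since $v$ is real, the parts of $\Psi_0$ in $\mathcal S_+(M)$ and
$\mathcal S_-(M)$ are respectively $v_M(z)^\top v_M(z')$ and
$v_M(z)^\top\overline{v_M(z')}$. With
$G_{jl}=\int v_{M,j}\,\overline{v_{M,l}}\,dz$, we obtain
\[
\|\Psi_0\|_{\mathcal S_+(M)}^2=\sum_{j,l}G_{jl}^2
\leq\sum_{j,l}|G_{jl}|^2=\|\Psi_0\|_{\mathcal S_-(M)}^2 .
\]
As $\mathcal S_-(M)\subset\Gamma(M)$, this and \eqref{eq:cone} show that
$\|\Theta\|_{\mathcal S_+(M)}\leq2\sigma+C\beta(M)$. Now
$\{n>M\}\subset\Gamma(M)\cup\mathcal S_+(M/6)$, and $\Theta$ is real. If
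$\Pi_M$ denotes the projection onto the frequencies $|n|\leq M$, we conclude
that
\begin{equation}\label{eq:tail}
\|\Theta-\Pi_M\Theta\|_{L^2}\leq C(\sigma+\beta(M))\qquad\text{for all }M>0 .
\end{equation}

\noindent{\bf Proof of (i).} Let $M_0=\sigma^{-1/(q+1)}$ and
$\Theta_0=\Pi_{M_0}\Theta$, all frequencies being kept if $\sigma=0$. By
\eqref{eq:tail}, $\|\Theta-\Theta_0\|_{L^2}\leq C\gamma^{-q-2}\sigma$. Denote
by $w=(y,z')$ the variables other than $a$. Split $\Theta_0$ into its zero
frequency in $a$, which is bounded by $4$, and the blocks
$M<|n|\leq\min(2M,M_0)$, for $M=\frac12,1,2,\ldots$ with $M<M_0$. For such $M$
we have $\sigma\leq\beta(M)$, so each block has $L^2$ norm at most
$C\beta(M)$. For fixed $w$, the Cauchy--Schwarz inequality bounds the $C^q$
norm of a block in $a$ by $CM^{q+1/2}$ times its $L^2$ norm in $a$. Therefore
\[
\Big(\int\|\Theta_0(\cdot,w)\|_{C^q}^2\,dw\Big)^{1/2}
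\leq C+C\gamma^{-q-2}\sum_MM^{-1/2}\leq C\gamma^{-q-2}.
\]
Write $\theta=t(a_0,w_0)$ with $(a_0,w_0)\in\Omega_r^2$. The admissible $w$
within distance $\gamma/8$ of $w_0$ form a set of measure at least
$c\gamma^{2q-1}$. By Markov's inequality, for one of them the functions
$f=\Theta(\cdot,w)$ and $f_0=\Theta_0(\cdot,w)$ satisfy
\begin{equation}\label{eq:slice}
\|f_0\|_{C^q}\leq C\gamma^{-A},\qquad
\|f-f_0\|_{L^2}\leq C\gamma^{-A}\sigma .
\end{equation}
For this $w$ we have $\chi(a')=1$. Thus $f(a)=\chi(a)T(t(a,w))$ on
$[-\pi,\pi]$, and $f(a)=T(t(a,w))$ when $|a-a_0|\leq\gamma$. By \eqref{eq:t},
$|t(a_0,w)-\theta|\leq\gamma/4$, so the image of $[a_0-\gamma,a_0+\gamma]$
under $t(\cdot,w)$ contains $J$. Let $\iota$ be the inverse of $t(\cdot,w)$ on
$J$. Its derivatives up to order $q$ are bounded by $C$, and
$\iota'\geq2/3$. Since $T=f\circ\iota$ on $J$, the function $L=f_0\circ\iota$
satisfies (i).

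\smallskip
\noindent{\bf Proof of (ii).} We now use the monotonicity of $T$. Choose
$\Lambda=C\gamma^{-A}$ at least as large as $\|f_0'\|_\infty$ and
$4\|\chi'\|_\infty$. Then $f(a)+\Lambda a$ is nondecreasing on $\R$. Hence
$\Phi(a)=f(a)+2\Lambda a$ is strictly increasing, and its generalized inverse
is continuous. The function $\Xi(a)=f_0(a)+2\Lambda a$ has derivative in
$[\Lambda,3\Lambda]$. We interpolate between the inverses, as in displacement
interpolation \cite{McCann97}, and define $\Xi_\lambda$ by
\[
\Xi_\lambda^{-1}=(1-\lambda^{-2})\,\Phi^{-1}+\lambda^{-2}\,\Xi^{-1}.
\]
The right side is continuous, with difference quotients at least
$1/(3\Lambda\lambda^2)$. Thus $\Xi_\lambda$ is an increasing bijection of
$\R$, and $f_\lambda(a)=\Xi_\lambda(a)-2\Lambda a$ is $2\pi$-periodic and
$3\Lambda\lambda^2$-Lipschitz.

Integrate $|\Phi(a)-b|$ over the region between the graphs of $\Phi$ and
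$\Xi_\lambda$, modulo the translation by $(2\pi,4\pi\Lambda)$. The two orders
of integration give
\[
\frac12\int_0^{2\pi}(f-f_\lambda)^2\,da
=\int_0^{4\pi\Lambda}\Big(\int_{\Phi^{-1}(b)}^{\Xi_\lambda^{-1}(b)}
(\Phi(a)-b)\,da\Big)\,db .
\]
The inner oriented integral is a convex function of its upper limit, and it
vanishes when that limit is $\Phi^{-1}(b)$. It is therefore at most
$\lambda^{-2}$ times its value for $\lambda=1$, for which $\Xi_\lambda=\Xi$.
Hence $\|f-f_\lambda\|_{L^2}\leq\|f-f_0\|_{L^2}/\lambda$. By \eqref{eq:slice},
the function $L_\lambda=f_\lambda\circ\iota$ satisfies (ii). \qed

\end{document}
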